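# Longer Auxiliary Chains Can Make Stochastic EM Lose a Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allassonnière and Kuhn estimate mixtures of deformable templates by a stochastic EM algorithm that draws labels from harmonic means along auxiliary Markov chains. Their convergence theorem lets the chain length $J$ tend to infinity, while their experiments keep it fixed. We study this algorithm on correctly specified two-component mixtures of striped images, whose $N$ pixels are displaced independently, as $N\to\infty$.

For every non-constant stripe profile and two close contrasts, the length beyond which the labels are reliable is exponential in $N$. We identify the limit of the exponent as the contrasts merge. We then construct profiles for which the label alternates between right and wrong, arbitrarily many times, as $J$ grows.

For one such profile, with a sufficiently strong prior on the deformation covariance and the usual step-sizes, we start the algorithm at the truth. It keeps both templates for each large enough fixed $J$, but loses one for ever if $J$ grows polynomially. Both statements hold with probability tending to one. All the results remain true when the chains are replaced by exact posterior draws.

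**Keywords.** Stochastic approximation, deformable templates, mixture models, harmonic mean estimator, lower bounds.

**AMS.** 60J22, 60F10, 62F15, 62L20.

## 1. Introduction

In the model of Allassonnière, Amit and Trouvé [1], an image is a noisy random deformation of one of several templates. The deformation and the label are both hidden. A Gibbs sampler on this pair rarely changes the label, because the current deformation is adapted to the current template.

To avoid this trap, Allassonnière and Kuhn [2] run one auxiliary chain of length $J$ in each component. They estimate the marginal likelihoods by harmonic means and draw the label from these estimates, inside the SAEM algorithm of [5]. They prove convergence to the critical set of the posterior when the lengths $J_k$ tend to infinity, at any speed, under a compactness assumption on that set. Their experiments use $J=50$.

Three improvements of this theorem would be natural:

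- a length polynomial in the image size should suffice;
- a length which gives the right labels should remain good when it is increased;
- a run started at the truth should end near the truth.

We show that all three fail, even on correctly specified data.

The weakness of a single harmonic mean has been known since its introduction [11]. It tends to overestimate the marginal likelihood [9] and to favour flexible models [8], and it can have stable limit laws [15]. The results of Chatterjee and Diaconis [4] imply, under a concentration condition, that accuracy requires a sample size exponential in the divergence of the prior from the posterior. Below that size, independent draws behave as in the random energy model [3, 6], a link exploited for free energy estimates in [12].

These results do not settle the labelling problem. A label compares two estimates whose errors may cancel, and the true odds are themselves exponentially large. The theory of biased stochastic approximation [7, 14] bounds the distance to the critical set in terms of the asymptotic bias. When the bias vanishes, it does not say which critical point is reached. We know of no earlier example in which lengthening the chains destroys a solution that a fixed length preserves.

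Section 2 describes the model and Section 3 the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their scope.

## 2. The observation model

### 2.1. Templates and deformations

We use a special case of the model of [2]. The pixels form a set $\Lambda\subset\mathbb Z^2$ of size $N$, and they also serve as geometric landmarks. The geometric kernel is
$$K_g(v,v')=(1-|v_1-v_1'|)_+\,(1-|v_2-v_2'|)_+ .$$
Thus a deformation $\beta\in(\mathbb R^2)^\Lambda$ displaces the pixel $u$ by $\beta^u$.

A *profile* is a non-constant, continuous, 1-periodic function $\varphi$ on $\mathbb R$. The photometric kernel $K_p(v,v')=\varphi(v_1)\varphi(v_1')$ gives the striped templates $\alpha\varphi(v_1)$, $\alpha\in\mathbb R$. An image from component $t\in\{1,2\}$ is
$$y_u=\alpha_tX_u(\beta)+\epsilon_u,\qquad X_u(\beta)=\varphi(-\beta^u_1),\qquad\beta\sim\mathcal N(0,\Gamma_t).$$
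The noise is standard Gaussian. Its variance is fixed, as in the convergence theorem of [2].

### 2.2. Priors and data

The parameter is $\eta=(\alpha_t,\Gamma_t,\rho_t)_{t=1,2}$, where the $\rho_t$ are the weights. We use the priors of [2]:

- a centred normal law of precision $\kappa_N$ for each $\alpha_t$;
- an inverse Wishart law with mode $\mathrm{Id}$ and weight $a_g$ for each $\Gamma_t$;
- a density proportional to $\rho_1\rho_2$ for the weights.

The log-posterior is denoted by $\mathcal L(\eta)$.

The true parameter $\eta^*$ has amplitudes $\alpha_1^*<\alpha_2^*$, identity covariances and equal weights. The *class* of an image is its true label. We observe a fixed even number $n$ of independent images, half from each class.

## 3. The stochastic EM algorithm

### 3.1. Simulation step

For an image $y$ and a component $t$, let $\xi^1,\dots,\xi^J$ be auxiliary deformations, and put
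$$T_{J,t}=\sum_{l=1}^J\exp\Big(\tfrac12\|y-\alpha_tX(\xi^l)\|^2\Big).$$
The label is drawn with probabilities proportional to $\rho_t/T_{J,t}$. A new deformation is then simulated in the chosen component. We consider two versions.

**(M)** This is the version of [2]. The $\xi^l$ are successive sweeps of the hybrid Gibbs sampler, started at $0$. Each coordinate is proposed from its conditional prior and accepted by the Metropolis rule. The new deformation results from $J$ further sweeps, again started at $0$.

**(E)** All these deformations are independent exact draws from the posterior within the component.

### 3.2. Approximation and maximisation steps

The statistics $S_{0,t},S_{1,t},S_{2,t},S_{3,t}$ are the sums of $1$, $\langle y,X\rangle$, $\|X\|^2$ and $\beta\beta^\top$ over the images labelled $t$. Iteration $k$ simulates a value $S^{(k)}$ with parameter $\eta_{k-1}$ and length $J_k$, and sets
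$$s_k=(1-\Delta_k)s_{k-1}+\Delta_kS^{(k)}.$$
The parameter $\eta_k$ is obtained from $s=s_k$ by
$$\alpha_t=\frac{s_{1,t}}{s_{2,t}+\kappa_N},\qquad\Gamma_t=\frac{s_{3,t}+a_g\mathrm{Id}}{s_{0,t}+a_g},\qquad\rho_t=\frac{s_{0,t}+1}{n+2}.\tag{3.1}$$
The step-sizes do not depend on $N$, and satisfy $0<\Delta_k\le1$, $\sum\Delta_k=\infty$ and $\sum\Delta_k^2<\infty$.

We omit the truncation of [2]. On the events considered below the statistics stay bounded, so it is inactive if its first compact set is large enough.

We use one result from [2, Section 6].

**(GE)** Fix the data, a compact set of parameters and an integer $q\ge1$, and let $V(\beta)=1+\|\beta\|^2$. Let $\Pi$ be the sweep kernel and $\pi$ its invariant law. There are $C<\infty$ and $\lambda<1$ such that $|\Pi^lf-\pi f|\le C\lambda^lV^q$ for all $l$ and all $|f|\le V^q$, uniformly on the compact set.

## 4. Main results

### 4.1. The exponent of the harmonic sum

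Let $\mu$ be the law of $\varphi(-Z)$ for a standard Gaussian $Z$, and let $x_\circ=\varphi(0)$. Fix a true amplitude $\alpha^*$, and let $Y$ be one pixel of an image with that amplitude. For a fitted amplitude $\alpha$, define
$$U(y,x)=\tfrac12(y-\alpha x)^2,\qquad\pi_y(dx)\propto e^{-U(y,x)}\mu(dx).$$
Let $P_y$ be the Metropolis kernel with target $\pi_y$ and independent proposal $\mu$. When $\Gamma=\mathrm{Id}$, a sweep moves the variables $X_u$ independently, by the kernels $P_{y_u}$. Put
$$G(\theta)=\mathbb E\log\pi_Y(e^{\theta U}),\qquad e_l=\mathbb E\big[(P_Y^lU)(x_\circ)\big].$$
For $a\ge0$, set
$$\Phi_E(\alpha,a)=\inf_{0<\theta\le1}\frac{a+G(\theta)}{\theta},\qquad\Phi_M(\alpha,a)=\max\Big\{\Phi_E(\alpha,a),\ \sup_{l\ge1}e_l\Big\}.$$
We write $\Phi$ for the function belonging to the version considered.

**Theorem 4.1.** *Fix a profile, a true amplitude, a compact interval $I$ and $\delta>0$. There are $c>0$, $J_0$ and sets of images $\mathcal Y_N$, of probability tending to one, with the following property. For $y\in\mathcal Y_N$, $\alpha\in I$, $\Gamma=\mathrm{Id}$ and $J\ge J_0$, in both versions,*
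$$\mathbb P\Big(\big|N^{-1}\log T_J-\Phi(\alpha,N^{-1}\log J)\big|>\delta\ \Big|\ y\Big)\le e^{-cN}.$$

The label therefore goes to the component with the smaller $\Phi$. The formula for $\Phi_E$ is that of the random energy model [3, 6]. What we need here is its uniform version for the chains of [2].

### 4.2. An exponential threshold for every profile

Take $\alpha=\alpha^*=1$ and put $a^*=\mathbb E\,\mathrm{KL}(\mu\,\|\,\pi_Y)>0$. This is the lautum information [13] between a pixel and its noiseless value.

**Theorem 4.2.** *Fix any profile. For every small enough $\varepsilon>0$ there is $p_0>0$ with the following property. Let $\alpha_1^*=1$ and $\alpha_2^*=1+p$ with $0<p<p_0$. Then, at the true parameter and in both versions, as $N\to\infty$:*

*(i) if $N^{-1}\log J\to a^*-\varepsilon$, an image of class 1 receives the wrong label with probability tending to one;*

*(ii) if $\liminf N^{-1}\log J\ge a^*+\varepsilon$, every image receives the right label with probability tending to one.*

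Thus the errors of the two harmonic means do not cancel, although the two components are nearly identical.

### 4.3. Arbitrarily many reversals

**Theorem 4.3.** *Let $\omega_0,\dots,\omega_r\in\{0,1\}$ be any word, and put $\omega_{r+1}=0$. There are a $C^\infty$ profile, amplitudes $\alpha_1^*<\alpha_2^*$, an integer $J_0$, and disjoint closed intervals $A_0<\dots<A_{r+1}$ of positive length, with $0\in A_0$ and $A_{r+1}$ unbounded, such that the following holds.*

*At the true parameter, in both versions, with probability tending to one uniformly in $J\ge J_0$:*

- *an image of class 2 receives label 2;*
- *an image of class 1 receives label $1+\omega_i$ whenever $N^{-1}\log J\in A_i$.*

We call $A_i$ *right* if $\omega_i=0$, and *wrong* otherwise.

### 4.4. Permanent loss of a template

**Theorem 4.4.** *The model and the integer $J_0$ of Theorem 4.3 can be chosen with the following further property. Let $1\le\kappa_N=o(N)$, and start either version from the statistics of the true labels and deformations. There are $c>0$ and numbers $\bar a_N$ such that, for $a_g\ge\bar a_N$ and any deterministic lengths $J_k\ge J_0$, possibly depending on $N$, the following hold with probability tending to one.*

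*(i) Suppose that every $N^{-1}\log J_k$ lies in a right interval. Then, for all $k$ and $t$,*
$$|\alpha_{t,k}-\alpha_t^*|\le\tfrac1{10}(\alpha_2^*-\alpha_1^*),\qquad|s_{0,t,k}-n/2|\le e^{-cN}.$$

*(ii) Suppose that $N^{-1}\log J_k$ lies in a wrong interval throughout a block of consecutive iterations. Suppose also that the sum $D_N$ of the step-sizes in this block satisfies $D_N-\log(N/\kappa_N)\to\infty$. Then, whatever the other lengths are,*
$$\limsup_k\,(s_{0,1,k}+|\alpha_{1,k}|)\le e^{-cN},\qquad\limsup_k\mathcal L(\eta_k)\le\mathcal L(\eta^*)-cN.$$

In case (ii), the first component becomes empty while the lengths cross the wrong interval. Its template then returns to the prior mean. When the labels become accurate again, this template no longer attracts any image.

**Corollary 4.5.** *In the setting of Theorem 4.4:*

*(a) Take the word $(0,1)$ and $\kappa_N=1$. Every fixed $J\ge J_0$ gives conclusion (i). If $\inf_kk\Delta_k>0$, every schedule $J_k=J_0+\lfloor k^\zeta\rfloor$ with $\zeta>0$ gives conclusion (ii). For the step-sizes of order $k^{-0.6}$ used in [2], so does $J_k=J_0+2^k$.*

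*(b) Take the word $(1)$. For every schedule $J_0\le J_k\to\infty$ that does not depend on $N$, some choice $1\le\kappa_N=o(N)$ gives conclusion (ii).*

*Proof.* In (a), a fixed $J$ has $N^{-1}\log J\in A_0$ for large $N$. Write $A_1=[a,a']$. The polynomial schedule crosses it between iterations of order $e^{aN/\zeta}$ and $e^{a'N/\zeta}$, so $D_N\ge cN$. The geometric schedule gives $D_N\ge cN^{0.4}$.

In (b), the initial block spent in $A_0$ has $D_N\to\infty$. Take $\kappa_N=\max(1,Ne^{-D_N/2})$. ∎

## 5. Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $N$, $J$ or $k$.

### 5.1. Proof of Theorem 4.1

The oscillation of $U(y,\cdot)$ is at most $C(1+|y|)$. Hence $P_y(x,\cdot)\ge e^{-C(1+|y|)}\mu$, and
$$\|P_y^l(x,\cdot)-\pi_y\|_{TV}\le\big(1-e^{-C(1+|y|)}\big)^l.\tag{5.1}$$
Write $P_y^\infty=\pi_y$, and consider the functions
$$\log(P_y^le^{\theta U})(x_\circ),\qquad(P_y^lU)(x_\circ),\qquad\partial_\theta\log\pi_y(e^{\theta U}).$$
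They are continuous in $(\alpha,\theta,l)$ on the compact set $I\times[0,1]\times(\mathbb N\cup\{\infty\})$, and bounded by $C(1+y^2)$.

By the uniform law of large numbers, we can choose $\mathcal Y_N$ so that their pixel averages are uniformly within $o(1)$ of their expectations. We also require $\sum_uy_u^2\le CN$.

Fix $y\in\mathcal Y_N$ and write $\mathbf U=\sum_uU(y_u,X_u)$. Under any product law for $(X_u)$, Hoeffding's inequality gives
$$\mathbb P(|\mathbf U-\mathbb E\mathbf U|>\varepsilon N/2)\le2e^{-c\varepsilon^2N}.\tag{5.2}$$

We have $G(0)=0$ and $0\le G''\le C$. Restricting the infimum in $\Phi_E$ to $\theta\ge\varepsilon$ therefore raises it by at most $C\varepsilon$. It follows that
$$0\le\Phi_E(\alpha,a+h)-\Phi_E(\alpha,a)\le C\sqrt h\qquad(0\le h\le1).\tag{5.3}$$
Moreover $e_l\to G'(0)=\Phi_E(\alpha,0)$, uniformly in $\alpha$. Put $a=N^{-1}\log J$ and fix a small $\varepsilon>0$.

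*Upper bound.* Choose $l_0$ such that, for $l>l_0$ and uniformly in $(\alpha,\theta)$,
$$\mathbb E\log(P_Y^le^{\theta U})(x_\circ)\le G(\theta)+\varepsilon^2.$$
In version (E), take $l_0=0$. Let $T'$ be the part of $T_J$ with $l>l_0$. For $\varepsilon\le\theta\le1$, the subadditivity of $x\mapsto x^\theta$ gives
$$\mathbb E[(T')^\theta\mid y]\le\exp\big(N(a+G(\theta)+2\varepsilon^2)\big).$$
Apply Markov's inequality with the best such $\theta$. Outside an event of probability $e^{-\varepsilon^2N}$, we get $N^{-1}\log T'\le\Phi_E+C\varepsilon$. By (5.2), each of the first $l_0$ terms is at most $e^{N(e_l+\varepsilon)}$, outside an exponentially unlikely event.

*Lower bound.* Choose $J_0$ such that $\max_{l\le J_0}e_l\ge\sup_le_l-\varepsilon$ on $I$. Outside an exponentially unlikely event, (5.2) gives $N^{-1}\log T_J\ge\sup_le_l-2\varepsilon$ in version (M). In version (E) it gives $N^{-1}\log T_J\ge G'(0)-\varepsilon$. By (5.3), it remains to obtain the bound $\Phi_E$ when $a>4\varepsilon$.

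The function $K(\theta)=\theta G'(\theta)-G(\theta)$ is continuous and non-decreasing, with $K(0)=0$. Let $\theta$ be the largest element of $[0,1]$ with $K(\theta)\le a-4\varepsilon$. Consider the set
$$\mathcal A=\{\mathbf U\ge N(G'(\theta)-\varepsilon)\}.$$
Apply (5.2) to the posterior tilted by $e^{\theta\mathbf U}$, and undo the tilt. This shows that $\mathcal A$ has posterior probability at least $e^{-N(K(\theta)+2\varepsilon)}$.

Observe the chain every $\lfloor e^{\varepsilon N}\rfloor$ sweeps. Since $|y_u|\le C\sqrt N$, (5.1) shows that the conditional law of each observation, given the past, is within $\exp(-e^{\varepsilon N/2})$ of the posterior. The number of visits to $\mathcal A$ thus dominates a binomial variable with mean at least
$$\tfrac14e^{N(a-K(\theta)-3\varepsilon)}\ge\tfrac14e^{\varepsilon N}.$$
The same holds in version (E). By Chebyshev's inequality, outside an exponentially unlikely event,
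$$N^{-1}\log T_J\ge a-K(\theta)+G'(\theta)-5\varepsilon.$$

If $\theta=1$, the right side equals $a+G(1)-5\varepsilon\ge\Phi_E-5\varepsilon$. Otherwise $K(\theta)=a-4\varepsilon$, and
$$G'(\theta)=\frac{a-4\varepsilon+G(\theta)}{\theta}\ge\Phi_E(\alpha,a-4\varepsilon).$$
We conclude by (5.3), taking $\varepsilon$ small. ∎

### 5.2. Proof of Theorem 4.2

Put $F(\lambda)=\mathbb E\log\mu(e^{-\lambda U})$, so that $G(\theta)=F(1-\theta)-F(1)$. Then
$$G'(1)=\mathbb E\mu(U),\qquad K(1)=\mathbb E\,\mathrm{KL}(\mu\|\pi_Y).$$
For $\alpha\neq0$ we have $G''>0$, because $\mu$ is not a point mass.

The derivative of $(a+G(\theta))/\theta$ is $(K(\theta)-a)/\theta^2$. For $0<a<K(1)$, the minimiser $\theta(a)$ therefore solves $K(\theta)=a$, and $\Phi_E=G'(\theta(a))$. For $a\ge K(1)$, we have $\Phi_E=a-F(1)\ge G'(1)$.

After a Metropolis step, the energy $U$ is at most that of the proposal. It is strictly smaller after a rejection, and rejection has positive probability at each step. Hence $e_l<G'(1)$ for every $l$. Since $e_l\to G'(0)<G'(1)$, we get $\sup_le_l<G'(1)$. By continuity, $\Phi_M=\Phi_E$ when $\alpha$ and $\alpha^*$ are near $1$, $a\ge a^*-2\varepsilon$ and $\varepsilon$ is small.

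For (ii), take $p$ so small that $K(1)<a^*+\varepsilon/2$ for $\alpha,\alpha^*\in\{1,1+p\}$. Then $\Phi=a-F(1)$. Up to a constant, $F(1)$ is the expected log-likelihood of a pixel. It is strictly larger at the true amplitude, so Theorem 4.1 gives the right labels.

For (i), take $\alpha=\alpha^*=1$. There $\partial_\alpha F(1)=0$, whereas, as $\lambda\downarrow0$,
$$\lambda^{-1}\partial_\alpha F(\lambda)\longrightarrow\mathbb E\int(Y-x)x\,\mu(dx)=-\operatorname{Var}(\mu)<0.$$
For small $\varepsilon$, the number $\theta=\theta(a^*-\varepsilon)$ is smaller than $1$ and close to it. Hence $\partial_\alpha G(\theta)<0$. Using this $\theta$ in the infimum gives
$$\Phi(1+p,a^*-\varepsilon)<\Phi(1,a^*-\varepsilon)$$
for small $p>0$. Theorem 4.1 and (5.3) complete the proof. ∎

### 5.3. Construction of the profile and proof of Theorem 4.3

A superscript $\nu\in\{1,2\}$ indicates that $Y$ comes from class $\nu$. Define
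$$\mathcal D^\nu(a)=\Phi^\nu(\alpha_2,a)-\Phi^\nu(\alpha_1,a),\qquad R^\nu(\alpha)=\frac{\mathbb E[Y\pi_Y(x)]}{\mathbb E[\pi_Y(x^2)]}.$$
A negative value of $\mathcal D^\nu$ favours label 2.

**Lemma 5.1.** *Given the word $\omega$, there are $M\ge100$, $C_0\ge1$, $0<p<1/C_0$, intervals $A_i$ as in Theorem 4.3, and a smooth profile with $|\varphi-1|\le1/100$, such that the following holds in both versions.*

*Put $\alpha_1^*=M$ and $\alpha_2^*=M+p$, and write $\alpha_t=M+pb_t$. Whenever*
$$\alpha_1\ge0,\qquad b_1\le\tfrac1{10},\qquad\tfrac13\le b_2\le\tfrac{11}{10},\tag{5.4}$$
*we have:*

*(a) $\mathcal D^2(a)\le-p^2/50$ for all $a\ge0$;*

*(b) $\mathcal D^1(a)\le-p^2/50$ if $b_1\le-C_0$, or if $a$ is in a wrong interval;*

*(c) $\mathcal D^1(a)\ge p^2/50$ if $|b_1|\le1/10$, $|b_2-1|\le1/10$ and $a$ is in a right interval.*

*Moreover:*

*(d) $|R^\nu(M+pb)-\alpha_\nu^*|\le p/40$ for $-C_0\le b\le11/10$.*

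*Proof.* All these quantities depend on the profile only through $\mu$ and $x_\circ$. We first construct a discrete law $\mu$, made of a flat background and rare spikes.

*Step 1: expansion.* Take finitely many heights $h_j\ne0$ and weights $m_j>0$. Let $\mu$ give mass $pm_j$ to $1+h_j/M$, and the remaining mass to $x_\circ=1$. We shall choose the spikes first, then $M$, then $p$.

For $\alpha\in[0,2M]$, put
$$D=\alpha^*-\alpha,\quad H_j=\alpha h_j/M,\quad H_j^*=\alpha^*h_j/M,\quad w_j=e^{H_j(Y-\alpha)-H_j^2/2}.$$
The energy of spike $j$ is $\frac12(Y-\alpha)^2-\log w_j$. With $\psi(z)=-z\min(1,e^z)$, we obtain
$$\begin{aligned}
\tfrac12\mathbb E(Y-\alpha)^2&=\tfrac12(1+D^2)+p\sum_jm_j\big(DH_j^*+\tfrac12H_j^{*2}\big),\\
G(\theta)&=\tfrac\theta2\,\mathbb E(Y-\alpha)^2+\mathbb E\log\frac{1+p\sum_jm_j(w_j^{1-\theta}-1)}{1+p\sum_jm_j(w_j-1)},\\
e_1&=\tfrac12\mathbb E(Y-\alpha)^2+p\sum_jm_j\mathbb E\psi(\log w_j).
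\end{aligned}$$
We may therefore write
$$G(\theta)/\theta=\tfrac12(1+D^2)+p\,\gamma(\theta,\alpha),\qquad e_1=\tfrac12(1+D^2)+p\,\gamma_\circ(\alpha).\tag{5.5}$$

For small $p$, the numerator and denominator inside the logarithm exceed $1/2$. All derivatives of the integrand are then bounded by functions of the form $e^{C(1+|Y|)}$. Hence $\gamma$ is smooth in $(\theta,\alpha,\alpha^*,p)$, up to $\theta=0$ and $p=0$. Since $\psi$ is Lipschitz, $\gamma_\circ$ is uniformly Lipschitz in $\alpha$. Its $\alpha$-derivative is jointly continuous near $\alpha=M$, because $Y$ has a density.

At $p=0$ we have $\mathbb Ew_j^\lambda=\exp(\lambda H_jD-\lambda(1-\lambda)H_j^2/2)$. If also $\alpha=\alpha^*=M$, then $Z_j=\log w_j$ has law $\mathcal N(-h_j^2/2,h_j^2)$ and satisfies $\mathbb E[e^{Z_j}f(Z_j)]=\mathbb Ef(-Z_j)$. This symmetry gives
$$\mathbb E\psi(Z_j)=0,\qquad\mathbb E\psi'(Z_j)=\mathbb EZ_j^+-2\mathbb P(Z_j>0).$$
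At $p=0$ and $\alpha=\alpha^*=M$, we deduce
$$\theta\gamma=g(\theta):=\sum_jm_j\Big(\frac{\theta h_j^2}2+e^{-\theta(1-\theta)h_j^2/2}-1\Big),\qquad\gamma_\circ=g'(1/2),\tag{5.6}$$
$$-\partial_\alpha\gamma=(1-\theta)^2Q(\theta(1-\theta))+O(1/M),\qquad-\partial_\alpha\gamma_\circ=Q_\circ+O(1/M).\tag{5.7}$$
Here
$$Q(s)=-\sum_jm_jh_j\frac{1-e^{-sh_j^2/2}}s,\qquad Q_\circ=\sum_jm_jh_j\big(1-2\mathbb P(Z_j>0)+\mathbb EZ_j^+\big).$$
The terms $O(1/M)$ come from $\partial_\alpha H_j=h_j/M$, and are uniform in $\theta$. Note also that $g''(\theta)=\sum_jm_j\mathbb E[Z_j^2e^{(1-\theta)Z_j}]>0$.

*Step 2: choice of the spikes.* Fix $\theta_0=0$ and $1/2<\theta_1<\dots<\theta_r<\theta_{r+1}=1$. The numbers $\theta_i(1-\theta_i)$, $i\le r$, are distinct. There is thus a continuous $Q^*\ge0$ on $[0,1/4]$ with
$$(1-\theta_i)^2Q^*(\theta_i(1-\theta_i))=\omega_i\qquad(0\le i\le r+1).$$

The functions $s\mapsto(1-e^{-sv})/s$, $v>0$, span a dense subspace of $C[0,1/4]$. Indeed, its closure contains their $v$-derivatives $e^{-sv}$, to which the Stone–Weierstrass theorem applies. The sign of each $h_j$ is free, so we can arrange $\|Q-Q^*\|_\infty<1/40$.

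Now add one spike, of small height $h$, so that $Q_\circ=\omega_0$. For small $|h|$, the bracket in $Q_\circ$ is at least $|h|/3$. With the appropriate sign of $h$, the required weight is thus $O(h^{-2})$. This changes $Q$ by $O(|h|)$, so we keep $\|Q-Q^*\|_\infty\le1/20$.

Finally fix $M\ge100\max(1,\max_j|h_j|)$ so that the errors in (5.7) are at most $1/20$.

*Step 3: the initial sweeps.* We claim that $\sup_le_l=e_1$ when $\alpha,\alpha^*=M+O(p)$ and $p$ is small. Denote the background state by $\circ$. Reversibility gives
$$P_y^l(\circ,j)=\frac{pm_jw_j}{1-p\sum_im_i}\,P_y^l(j,\circ).$$
For fixed $y$, as $p\to0$, we have $P_y^l(j,\circ)\to1-(1-1/w_j)_+^l$. By (5.1), this convergence is uniform in $l$. Dominated convergence then gives, uniformly in $l$,
$$\frac{e_l-\frac12\mathbb E(Y-\alpha)^2}{p}\longrightarrow-\sum_jm_j\mathbb E\Big[Z_je^{Z_j}\big(1-(1-e^{-Z_j})_+^l\big)\Big].$$
The limit is strictly decreasing in $l$, which proves the claim.

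*Step 4: comparison of the components.* Put $\tilde a=a/p$, and define
$$W_E(\alpha)=\min_{0\le\theta\le1}\big(\tilde a/\theta+\gamma(\theta,\alpha)\big),\qquad W_M=\max(W_E,\gamma_\circ),$$
with the convention $0/0=0$. By (5.5), $\Phi\ge\frac12(1+D^2)+pW$. By Step 3, equality holds for $\alpha=M+O(p)$. Setting
$$d=-\frac{W(\alpha_2)-W(\alpha_1)}{\alpha_2-\alpha_1},$$
we obtain
$$\mathcal D^\nu(a)\le p^2(b_2-b_1)\Big(\frac{b_1+b_2}2-(\nu-1)-d\Big),\tag{5.8}$$
with equality when $b_1$ stays bounded and $p$ is small.

The function $W$ is Lipschitz on $[0,2M]$, with a constant $C_1$ independent of $a$ and of small $p$. Put $C_0=2C_1+3$. If $b_1\le-C_0$, the last bracket in (5.8) is below $-1/5$.

Suppose now that $b_1\ge-C_0$. The difference $W_E(\alpha_2)-W_E(\alpha_1)$ lies between the values of $\gamma(\theta,\alpha_2)-\gamma(\theta,\alpha_1)$ at the two minimising values of $\theta$. The analogous statement holds for the maximum defining $W_M$. Since $Q^*\ge0$ and $Q_\circ\ge0$, (5.7) gives $d\ge-1/5$ for all $a$, once $p$ is small.

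Put $\tilde a_i=\theta_ig'(\theta_i)-g(\theta_i)$. These numbers increase strictly from $\tilde a_0=0$. The limiting function $(\tilde a_i+g(\theta))/\theta$ has the unique minimiser $\theta_i$, with value $g'(\theta_i)$.

For $i\le r$, take a small closed interval $\tilde A_i$ around $\tilde a_i$ in $[0,\infty)$. Take $\tilde A_{r+1}=[\tilde a_{r+1}+1,\infty)$, and set $A_i=p\tilde A_i$. For $a\in A_i$ and small $p$, the minimisers are as close to $\theta_i$ as we wish. Hence, in version (E),
$$|d-\omega_i|\le1/5.\tag{5.9}$$

In version (M), (5.6) shows that $W_M=W_E$ on $A_i$ for $i\ge1$, because $\theta_i>1/2$. It also shows that $W_M=\gamma_\circ$ on $A_0$. Since $Q_\circ=\omega_0$, (5.9) holds in this version too.

Under (5.4) we have $b_2-b_1>1/5$ and $(b_1+b_2)/2\le3/5$. In case (c) we also have $(b_1+b_2)/2\ge2/5$. Thus (5.8) and the bounds on $d$ give (a)–(c), with margin $p^2/25$.

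The function $R$ is smooth in $(\alpha,\alpha^*,p)$. It equals $\alpha^*$ when $p=0$, and also when $\alpha=\alpha^*$. Hence $R^\nu(M+pb)-\alpha_\nu^*=O(p^2)$, which gives (d) with $p/80$ for small $p$. We now fix $p$.

*Step 5: smoothing.* A Gaussian variable modulo one has no atoms. So $\mu$ is the law of $\varphi(-Z)$ for a periodic step function $\varphi$ equal to $1$ near $0$. Mollifying it preserves $\varphi(0)=1$ and $|\varphi-1|\le1/100$, and the resulting laws converge weakly to $\mu$.

Under this convergence, $G(\theta)/\theta=\int_0^1G'(s\theta)\,ds$, $e_l$ and $R$ converge uniformly in $\theta$ and $\alpha\in[0,2M]$. By (5.1), the convergence of $e_l$ is also uniform in $l$. Therefore $\Phi$ converges uniformly in $(\alpha,a)$. A fine enough mollification keeps half of each margin. ∎

*Proof of Theorem 4.3.* Apply Lemma 5.1 with $b_1=0$ and $b_2=1$, and Theorem 4.1 with $\delta=p^2/200$. ∎

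### 5.4. Proof of Theorem 4.4

We use the model of Lemma 5.1, and condition on the images and their true deformations. With probability tending to one, each image satisfies $N^{-1}\sum_u|y_u-M|\le M/25$. Then, for every deformation,
$$0\le\langle y,X\rangle\le1.1\,MN,\qquad0.99^2N\le\|X\|^2\le1.01^2N.\tag{5.10}$$
In particular, the amplitudes always lie in $[0,2M]$. The weights are always at least $1/(n+2)$.

*One iteration.* Suppose that the amplitudes satisfy (5.4). Call a simulation step *good* if both of the following hold:

- the labels agree with the signs in Lemma 5.1(a)–(c), whenever these apply;
- each image of class $\nu$ has $\big|\langle y,X\rangle/\|X\|^2-\alpha_\nu^*\big|\le p/20$.

When $\Gamma_1=\Gamma_2=\mathrm{Id}$, Theorem 4.1 shows that the first condition fails with probability at most $e^{-cN}$. If it holds, label 1 is used only when $b_1>-C_0$. Thus (d) applies to every selected amplitude.

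The uniform law of large numbers and Hoeffding's inequality apply to $\langle y,X\rangle$ and $\|X\|^2$ exactly as in Section 5.1. By (5.1) and (d), after increasing $J_0$, the second condition also fails with exponentially small probability. These bounds hold for data in a set of probability tending to one.

Now fix $N$ and such data. For each $J$, the law of the simulated labels and deformations is continuous in $\eta$ for the total variation distance. As $J\to\infty$, it converges to the posterior uniformly on compact sets. For the deformations, this is (GE). For the labels, it follows from (GE) and Chebyshev's inequality, since the terms of $T_J$ are bounded above and below. In version (E), independence replaces (GE).

These laws therefore form an equicontinuous family in $\eta$. Hence there is $\varrho\in(0,1/2)$, depending on the data, such that the failure probability is at most $\epsilon_N=e^{-cN}$ for all $J\ge J_0$ on the set
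$$\mathcal G=\{\eta:\ (5.4)\text{ holds, and }\rho_t\ge1/(n+2),\ \|\Gamma_t-\mathrm{Id}\|\le\varrho\text{ for }t=1,2\}.$$
We also take $\varrho$ so small that replacing $\Gamma_t$ by $\mathrm{Id}$ changes the log-likelihood of each image by at most $1$ on $\mathcal G$.

*Accumulated failures.* With $S^{(0)}=s_0$ and $\Delta_0=1$, we have
$$s_k=\sum_{j=0}^k\lambda_{j,k}S^{(j)},\qquad\lambda_{j,k}=\Delta_j\prod_{i=j+1}^k(1-\Delta_i),\qquad\sum_{j=0}^k\lambda_{j,k}=1.$$
The initial term has the true labels. With probability tending to one, it also satisfies the second condition above.

For $j\ge1$, let $B_j$ be the indicator that $\eta_0,\dots,\eta_{j-1}\in\mathcal G$ and step $j$ is not good. Put $z_k=\sum_{j=1}^k\lambda_{j,k}B_j$. The martingale
$$\mathcal M_k=\sum_{j=1}^k\Delta_j\big(B_j-\mathbb E[B_j\mid\mathcal F_{j-1}]\big)$$
has second moment at most $\epsilon_N\sum\Delta_j^2$, where $(\mathcal F_j)$ is the filtration of the algorithm.

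The products in $\lambda_{j,k}$ are non-decreasing in $j$. Summation by parts therefore gives $z_k\le\epsilon_N+2\sup_j|\mathcal M_j|$. By Doob's inequality, with probability tending to one,
$$\sup_kz_k\le3\epsilon_N^{1/3}.\tag{5.11}$$

Apply the same argument to the entries of $S_{3,t}$, stopped at the first exit from $\mathcal G$. Their conditional second moments are bounded independently of $J$ and $a_g$, by (GE). With probability at least $1-1/N$, up to and including the exit time, $\|s_{3,t,k}\|$ is thus bounded by a number independent of $a_g$ and of the lengths.

By (3.1), the condition $\|\Gamma_t-\mathrm{Id}\|\le\varrho$ then holds up to and including that time, provided $a_g$ exceeds a finite function of the images and their true deformations. Let $\bar a_N$ be a $(1-1/N)$-quantile of this function. The rest of the proof is deterministic.

*The iterates stay in $\mathcal G$.* Suppose that $\eta_j\in\mathcal G$ for $j<k$. At the initial step and at good steps, component 1 receives only images of class 1. Hence, for large $N$,
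$$s_{1,1,k}\le(M+p/20)\,s_{2,1,k}+CNz_k\le(M+p/20)(s_{2,1,k}+\kappa_N).$$
This gives $b_1\le1/20$.

At the same steps, component 2 receives all the images of class 2. By (5.10), they carry at least a fraction $0.48$ of $S_{2,2}$. Therefore
$$M+0.4p\le S_{1,2}/S_{2,2}\le M+1.05p,\qquad S_{2,2}\ge cN.$$
By (5.11) and $\kappa_N=o(N)$, we get $0.4-o(1)\le b_2\le1.05+o(1)$, uniformly in $k$. So $\eta_k\in\mathcal G$, and by induction this holds for all $k$.

*Proof of (i).* Add $|b_1|\le1/10$ and $|b_2-1|\le1/10$ to the induction hypothesis. By (a) and (c), every good step has the true labels. The argument just used for component 2 now applies to both components, and gives
$$|\alpha_{t,k}-\alpha_t^*|\le p/20+o(1).$$
This closes the induction. Also $|s_{0,t,k}-n/2|\le nz_k$, and (5.11) concludes.

*Proof of (ii).* Let the block be $k_1\le k\le k_2$. By (a) and (b), component 1 receives no image at a good step of the block. Thus, for $k=k_2$,
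$$s_{0,1,k}\le n\prod_{j=k_1}^k(1-\Delta_j)+nz_k.\tag{5.12}$$

Whenever (5.12) holds with $k\ge k_2$, (3.1) and (5.10) give
$$0\le\alpha_{1,k}\le\frac{CN}{\kappa_N}\,s_{0,1,k}\le\frac{CN}{\kappa_N}\big(e^{-D_N}+\epsilon_N^{1/3}\big)=o(1).$$
In particular $b_1\le-C_0$. By (a) and (b), if the next step is good, it gives no image to component 1, whatever its length. Hence (5.12) holds for all $k\ge k_2$. Since $\sum\Delta_k=\infty$, the first assertion follows.

Let $f^\nu(\alpha)$ be the expected log-likelihood of a pixel of class $\nu$ under amplitude $\alpha$ and identity covariance. The priors on the covariances and weights are maximal at $\eta^*$. The prior on the amplitudes contributes $O(\kappa_N)=o(N)$. By the uniform law of large numbers, on $\mathcal G$,
$$\frac{\mathcal L(\eta)-\mathcal L(\eta^*)}N\le\frac n2\sum_{\nu=1}^2\Big(\max_tf^\nu(\alpha_t)-f^\nu(\alpha_\nu^*)\Big)+o(1).$$

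Different amplitudes give different pixel means, so $f^\nu$ has its unique maximum at $\alpha_\nu^*$. When $\alpha_1\in[0,1]$, the pair $\{\alpha_1,\alpha_2\}$ cannot contain both true amplitudes. The sum is therefore negative on the compact set $[0,1]\times[0,2M]$, and bounded away from zero there. This proves the second assertion. ∎

## 6. Conclusion and discussion

The theorem of [2] guarantees convergence to the critical set however slowly the lengths grow. Our examples show that the schedule can decide which part of this set is reached. In Corollary 4.5(a), a fixed length, which that theorem does not cover, preserves both templates. A growing length of the kind it requires loses one of them, at a cost of order $N$ in log-posterior.

A better sampler within each component cannot remove the difficulty, since version (E) already uses exact draws. Checking that the labels are stable when $J$ is doubled does not reveal it either. In Theorem 4.3, the wrong label is stable over an exponentially wide range of lengths.

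The lower bounds concern the harmonic mean label step, not the estimation problem. In our models the exact label probabilities are given by products of one-dimensional integrals. Algorithms with a different label step, such as that of [10], are not covered.

The results are asymptotic, so they make no numerical claim about $J=50$ or about the images in [2]. Theorem 4.2 holds for every profile, but the reversals and the loss of a template are proved only for specially constructed ones. Theorem 4.4 also needs a strong geometric prior, whose weight we have not quantified. Extending it to a weak geometric prior, and to Gaussian kernels with correlated displacements, remains open.
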